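# Conditional Lower Bounds for the Maximum Edge-Weighted Clique Problem: Every Graph with Signed Weights, Almost Every Graph with 0/1 Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum edge-weighted clique problem (MEWCP) can be solved by listing the cliques of the graph, or only the maximal ones if the weights are nonnegative. We ask on which graphs one can do essentially better. Our lower bounds hold up to factors polynomial in the number $n$ of vertices. (1) Under the non-uniform Exponential Time Hypothesis (ETH), MEWCP with signed weights needs time $\kappa^{\Omega(1)}$ on *every* graph with $\kappa$ cliques, even after unlimited preprocessing of the graph. Under the same hypothesis, on every class closed under edge deletion, the unweighted, vertex-weighted and edge-weighted problems are polynomial-time solvable exactly when the class has polynomially many cliques. (2) Under non-uniform Gap-ETH, MEWCP with worst-case weights in $\{0,1\}$ needs time $\mu^{\Omega(1)}$ on almost every random graph $G(n,p)$, where $\mu$ counts the maximal cliques and $p$ is bounded away from 1. This holds even for approximation within a fixed factor $1+\varepsilon$. In particular, almost every graph has complexity $n^{\Theta(\log n)}$. (3) For nonnegative weights, "almost every" cannot be replaced by "every". We give a polynomial-time algorithm for a family of graphs with $n^{\Omega(\sqrt{\log n})}$ maximal cliques.

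## Introduction

A *clique* is a set of pairwise adjacent vertices. The *maximum clique problem* (MCP) asks for a largest clique. Its vertex-weighted version (MVWCP) and edge-weighted version (MEWCP) ask for a clique of largest total vertex weight and edge weight, respectively. Weights are nonnegative unless we call them *signed*.

Liu, Xiao, and Zhou (2024) set out to understand what makes edge weights harder than vertex weights. They proved that MEWCP is NP-hard on *cocktail-party graphs*, the complements of perfect matchings, where MVWCP is trivial. They also gave a solver with running time $O^*(3^{n/3})$, which matches the largest possible number of maximal cliques (Moon and Moser 1965). In their reduction the graph depends only on the number of variables, and the formula is stored entirely in the weights. This suggests a question about individual graphs: how much computation can be stored in the edge weights of a given graph $G$?

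Let $\kappa(G)$ and $\mu(G)$ be the numbers of cliques and of maximal cliques. Enumeration takes time $O^*(\kappa(G))$ for signed weights and $O^*(\mu(G))$ for nonnegative weights (Tsukiyama et al. 1977). Graphs that exclude a fixed induced cocktail-party graph have polynomially many maximal cliques (Balas and Yu 1989). The theorem of Liu et al. therefore decides which hereditary classes are NP-hard. For an individual graph, however, such subgraphs give a lower bound of at most $2^{O(\omega(G))}$, where $\omega(G)$ is the clique number. On almost every graph this is a polynomial, while enumeration takes time $n^{\Theta(\log n)}$.

Several other lines of work are related. Chen et al. (2006) excluded time $n^{o(k)}$ for finding $k$-cliques under ETH. Braverman et al. (2017) proved an $n^{\tilde\Omega(\log n)}$ bound for distinguishing graphs with a large clique from graphs without an equally large near-clique. In both cases the reduction chooses the graph. Marx (2010) proved lower bounds for every pattern of constraints, again with the relations chosen by the reduction. Abboud, Safier, and Wallheimer (2026) study how a forbidden subgraph affects the detection of triangles and fixed-size cliques. On random graphs, clique lower bounds are known for restricted proof systems (Atserias et al. 2021; de Rezende, Potechin, and Risse 2024). We know of no earlier bound against general algorithms that matches enumeration, up to a polynomial, on every graph or on almost every graph.

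Our results are the following (see also Table 1).

- **Every graph.** The subgraphs of a graph with $\kappa$ cliques can simulate any binary constraint problem with at most $\kappa$ assignments. The overhead is $O^*(\kappa^{o(1)})$ when the domain is fixed and $\omega=o(\log\kappa)$ (Theorem 1). Under non-uniform ETH, we obtain the complexity of signed MEWCP on each graph up to a polynomial (Theorem 2). We also obtain a dichotomy for MCP, MVWCP and MEWCP on all classes closed under edge deletion.
- **Almost every graph.** Under non-uniform Gap-ETH, listing maximal cliques is optimal up to a polynomial on $G(n,p)$, for every density bounded away from 1 and worst-case 0/1 weights (Theorem 3). For $p=1/2$ we also give versions under the ordinary randomized Gap-ETH and ETH.
- **An exception.** Some co-bipartite graphs have $n^{\Omega(\sqrt{\log n})}$ maximal cliques and admit a polynomial-time algorithm for all nonnegative weights (Theorem 4).

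| Weights | Graphs | Complexity, up to $n^{O(1)}$ | Hypothesis |
|---|---|---|---|
| signed | every graph | $\kappa^{\Theta(1)}$ | non-uniform ETH |
| 0/1 | chromatic number at most $\delta\log\mu$ | $\mu^{\Theta(1)}$ | non-uniform ETH |
| 0/1 | almost every $G(n,p)$, $p\le p_0<1$ | $\mu^{\Theta(1)}$ | non-uniform Gap-ETH |
| nonnegative | a family with $\mu=n^{\Omega(\sqrt{\log n})}$ | polynomial | none |

Table 1: MEWCP on a fixed graph with worst-case weights. Here $\delta>0$ is a small absolute constant.

## Preliminaries

Throughout, $G$ has $n$ vertices, clique number $\omega$, chromatic number $\chi$, $\kappa$ cliques (including the empty one) and $\mu$ maximal cliques. Logarithms are binary, and $\ell=\log\kappa$. Note that $\omega\le\ell\le n$. The symbols $O^*$ and $\Omega^*$ hide a polynomial in $n$ that does not depend on $G$.

To measure the complexity of a single graph, we use Boolean circuits built for that graph. We define three minimum circuit sizes, each taken to be at least 1.

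- $T_{\rm sub}(G)$: given a spanning subgraph of $G$, output a maximum clique of it.
- $T_\pm(G)$: given edge weights in $\{1,-n\}$, output a clique of maximum weight.
- $T_+(G)$: given edge weights in $\{0,1\}$, output a clique of maximum weight.

An algorithm with running time $t$ yields circuits of size $t^{O(1)}$. Lower bounds of the form $\kappa^{\Omega(1)}$ or $\mu^{\Omega(1)}$ therefore apply to algorithms too. They also apply after unlimited preprocessing of $G$, provided the size of the stored result is counted in the time.

A *binary CSP* has $N$ variables over $\mathbb Z_q$ and a table of allowed values for each pair of variables. We use two hypotheses, both asserted for all sufficiently large $N$.

**Non-uniform ETH.** For some $s>0$, circuits deciding 3-SAT on $N$ variables have size at least $2^{sN}$. By the sparsification lemma and the standard linear reduction, the same bound then holds, with a smaller $s$, for 3-colorability of $N$-vertex graphs (Impagliazzo, Paturi, and Zane 2001).

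**Non-uniform Gap-ETH.** For some $s>0$ and $\eta\in(0,1)$, circuits need size $2^{sN}$ to distinguish satisfiable 3-CNFs with $N$ clauses from those in which no assignment satisfies more than $(1-\eta)N$ clauses. The uniform version is due to Dinur (2016) and Manurangsi and Raghavendra (2017).

## Computational Complexity on Every Graph

The cliques of $G$ need not have any product structure. We create one by labeling the vertices with strings, so that the cliques spell a large fraction of all strings of a certain length. The tools are familiar: isolation by hashing (Valiant and Vazirani 1986), covering by random translates (Lautemann 1983), color-coding (Alon, Yuster, and Zwick 1995), and grouping variables into blocks (Chen et al. 2006).

**Lemma 1.** *Let $V_1,\dots,V_k$ be disjoint finite sets, let $\mathcal A\subseteq V_1\times\dots\times V_k$ have $M\ge1$ members, and let $q\ge2$. There are integers $s_i\ge0$ with $q^{s_1+\dots+s_k}\le Mq^k$, and maps $\lambda_i:V_i\to\mathbb Z_q^{s_i}$, such that the concatenation $\lambda_1(x_1)\cdots\lambda_k(x_k)$ takes at least $M/(e^kP)$ values on $\mathcal A$. Here $P=\binom{\lfloor\log M\rfloor+2k}{k}$.*

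*Proof.* For $x\in\mathcal A$, consider the members of $\mathcal A$ that begin with $x_1,\dots,x_{i-1}$. Let $p_i(x)$ be the fraction of them that continue with $x_i$. Then $\prod_ip_i(x)=1/M$. Put $s_i(x)=\lceil\log_q(1/p_i(x))\rceil$. These nonnegative integers sum to at most $\log_qM+k$, so the vector $(s_i(x))_i$ takes at most $P$ values. Let $(s_i)_i$ be its most frequent value, attained on $\mathcal A'\subseteq\mathcal A$. Thus $|\mathcal A'|\ge M/P$.

A prefix of length $i-1$ has at most $q^{s_i}$ possible next vertices in $\mathcal A'$, because each of them has $p_i\ge q^{-s_i}$. Choose all labels independently and uniformly. Say that $x\in\mathcal A'$ *survives* if, for every $i$, the label of $x_i$ differs from the labels of all other possible next vertices of $x_1,\dots,x_{i-1}$.

For a single $i$ this has probability at least $(1-1/d)^{d-1}\ge1/e$, where $d=q^{s_i}$. (If $d=1$, the probability is 1.) The $k$ events are independent because the sets $V_i$ are disjoint. Hence some labeling has at least $M/(e^kP)$ survivors. Two survivors have different labels at the first coordinate where they differ, so their strings are distinct. $\square$

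Given disjoint vertex sets $V_1,\dots,V_k$, call a clique *transversal* if it consists of one vertex from each set.

**Lemma 2.** *Fix $q\ge2$. Suppose that $G$ has disjoint vertex sets $V_1,\dots,V_k$, where $k\ge2$, with $M\ge1$ transversal cliques. Let $q^N\le\kappa$. A binary CSP with $N$ variables over $\mathbb Z_q$ can be mapped to*
$$O^*\!\left(\frac{\kappa}{M}\left(\frac{23q\ell}{\omega}\right)^{\omega}\right)$$
*spanning subgraphs of $G$ so that it is satisfiable if and only if one of them has a $k$-clique. Each subgraph is computed by a circuit of size $n^{O(1)}$ and has edges only between different sets $V_i$.*

*Proof.* Apply Lemma 1 to the transversal cliques. Since $k\le\omega\le\ell$, we have $P\le(3e\ell/\omega)^\omega$. Let $N'=\max\{N,\sum_is_i\}$, so that $q^{N'}\le\kappa q^\omega$. Add unconstrained variables until the CSP has $N'$ variables. Divide them into blocks of sizes $s_1,\dots,s_k$ and a remainder.

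Let $\Lambda\subseteq\mathbb Z_q^{N'}$ consist of the strings spelled by transversal cliques, extended by zeros on the remainder. Its density $\rho$ satisfies
$$\frac1\rho\le\frac{\kappa q^\omega e^\omega P}{M}\le\frac{\kappa}{M}\left(\frac{23q\ell}{\omega}\right)^\omega .$$
If we take $Q=\lfloor N'\ln q/\rho\rfloor+1$ random translates of $\Lambda$, the expected number of uncovered strings is at most $q^{N'}e^{-\rho Q}<1$. Fix $Q$ translates $\Lambda+z$ that cover $\mathbb Z_q^{N'}$. None of these choices depends on the constraints.

For each such $z$ we build a subgraph $G_z$. The remainder takes its values from $z$. A vertex $v\in V_i$ stands for the assignment to block $i$ obtained by adding $\lambda_i(v)$ to the corresponding part of $z$. Keep an edge $uv$ between different sets $V_i$ if the assignments of $u$, $v$ and the remainder together violate no constraint. Delete all other edges.

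A $k$-clique of $G_z$ is transversal, so it assigns every variable. Each constraint meets at most two blocks and is checked by some edge of the clique. The assignment is therefore satisfying. Conversely, a satisfying assignment lies in some $\Lambda+z$, and a transversal clique that spells it keeps all its edges in $G_z$. $\square$

**Theorem 1.** *Fix $q\ge2$. Let $G$ be any graph with $\kappa>(n+1)^2$, and let $q^N\le\kappa$. Binary CSPs with $N$ variables over $\mathbb Z_q$ are decided by a circuit of size*
$$O^*\!\left((63q\ell/\omega)^\omega\cdot T_{\rm sub}(G)\right).$$

*Proof.* For some $k$, there are at least $\kappa/(n+1)>n$ cliques of size $k$. Thus $2\le k\le\omega$. Put each vertex in one of $V_1,\dots,V_k$ at random. A $k$-clique becomes transversal with probability $k!/k^k\ge e^{-k}$. Some partition therefore has $\kappa/M\le(n+1)e^\omega$. Apply Lemma 2 and note that $23e<63$. $\square$

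If $\omega=o(\log\kappa)$, the overhead is $O^*(\kappa^{o(1)})$, so the simulation preserves the exponent. On any sequence of such graphs with superpolynomial $\kappa$, a bound $T_{\rm sub}(G)\le\kappa^a$ gives circuits of size $q^{(a+o(1))N}$ for all binary CSPs with $N=\lfloor\log_q\kappa\rfloor$ variables.

**Theorem 2.** *Assume non-uniform ETH. There are constants $c,\delta>0$ such that the following hold for every graph $G$.*

*(a) Both $T_{\rm sub}(G)$ and $T_\pm(G)$ are $\Omega^*(\kappa^c)$ and $O^*(\kappa)$.*

*(b) If $\min\{\chi,\ \omega\log(\chi+1)\}\le\delta\log\mu$, then $T_+(G)$ is $\Omega^*(\mu^c)$ and $O^*(\mu)$.*

*Proof.* The upper bounds follow by enumeration. For the lower bounds we may assume that $\kappa>(n+1)^2$ and that $\ell$ exceeds a large constant. Let $s$ be the constant for 3-colorability. Choose $\delta\le1/2$ with $\delta+\delta\log(189/\delta)\le s/4$. Put $N=\lfloor\log_3\kappa\rfloor\ge\ell/2$. Then 3-colorability on $N$ vertices is a binary CSP with $q=3$ that needs circuits of size $\kappa^{s/2}$.

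(a) Suppose first that $\omega\le\delta\ell$. The function $x\log(189/x)$ increases on $(0,1]$, so $(189\ell/\omega)^\omega\le\kappa^{s/4}$. Theorem 1 gives $T_{\rm sub}(G)=\Omega^*(\kappa^{s/4})$.

Suppose next that $\omega>\delta\ell$. Given a graph $F$ on $\lfloor\omega/3\rfloor$ vertices, identify its vertex-color pairs with distinct vertices of a maximum clique of $G$. Keep only the edges that join compatible pairs for different vertices of $F$. This subgraph has a clique of size $\lfloor\omega/3\rfloor$ exactly when $F$ is 3-colorable. Hence $T_{\rm sub}(G)=\Omega^*(\kappa^{s\delta/3})$.

To pass to $T_\pm$, give weight 1 to the edges of a subgraph and weight $-n$ to the other edges of $G$. If a clique contains a negative edge, removing one of its ends increases the weight. So, whenever the subgraph has an edge, an optimal clique is a maximum clique of the subgraph. Thus $T_{\rm sub}(G)\le T_\pm(G)+n^{O(1)}$.

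(b) The assumption implies $\omega\le\delta\ell$. Properly color $G$ with $\chi$ colors. The cliques have at most $\min\{2^\chi,(\chi+1)^\omega\}\le\kappa^\delta$ different color sets. Let $V_1,\dots,V_k$ be the color classes in the most frequent set. They have $M\ge\kappa^{1-\delta}>n$ transversal cliques, so $k\ge2$.

Lemma 2 now produces $O^*(\kappa^{s/4})$ subgraphs. For each, give its edges weight 1 and all other edges weight 0. A clique of $G$ contains at most one vertex of each $V_i$. Weight $\binom k2$ is therefore attainable exactly when the subgraph has a $k$-clique. Hence $T_+(G)=\Omega^*(\kappa^{s/4})$, and $\kappa\ge\mu$. $\square$

The hypothesis is necessary. For complete graphs, part (a) implies non-uniform ETH, since the existence of a clique of a given size is expressible by a 3-CNF with $O(n)$ variables.

**Corollary 1.** *Assume non-uniform ETH, and let $\mathcal G$ be any class of graphs. Signed MEWCP is polynomial-time solvable on $\mathcal G$ if and only if $\kappa(G)\le n^{O(1)}$ on $\mathcal G$. If $\mathcal G$ is closed under edge deletion, the same criterion holds for each of MCP, MVWCP and MEWCP.*

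*Proof.* Cliques can be listed with polynomial delay, which gives one direction. For the other, a polynomial-time algorithm bounds $T_\pm(G)$, or in the second case $T_{\rm sub}(G)$, by a polynomial for all $G\in\mathcal G$. Apply Theorem 2(a). $\square$

The minimum-degree classes on which Liu et al. separate MVWCP from MEWCP are closed under adding edges. Under non-uniform ETH, no class closed under deleting edges gives such a separation.

## Computational Complexity on Random Graphs

Theorem 2(b) does not cover $G(n,1/2)$, whose chromatic number is nearly linear. The difficulty is that weight 0 cannot forbid an edge. A large clique that violates some constraints may outweigh a smaller one that violates none. We overcome this by making the honest cliques almost as large as the maximum clique. Every competitor is then large and violates few constraints, and large cliques are scarce enough for a union bound.

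Let $\varphi$ be a 3-CNF with $N$ clauses, each having three literal occurrences. Let $\Gamma$ be the usual conflict graph on the $3N$ occurrences (Karp 1972). Two occurrences are adjacent if they lie in the same clause or contradict each other. The independence number $\alpha(\Gamma)$ is the largest number of clauses that can be satisfied together. We call the vertices of $\Gamma$ *elements*.

A *random label* is a sequence of $L$ independent uniform elements, called its *entries*. Two labels *clash* if an entry of one is adjacent in $\Gamma$ to an entry of the other. The reduction gives each vertex of $G$ an independent random label. An edge gets weight 0 if the labels of its ends clash, and weight 1 otherwise.

These labels come from the randomized graph product of Berman and Schnitger (1992). The condition $N\le L^2$ below is that of birthday repetition (Aaronson, Impagliazzo, and Moshkovitz 2014), which Braverman et al. (2017) applied to near-cliques of polynomial size. We need an estimate for only $O(\log n)$ labels. Its proof is in the spirit of the container argument of Kleitman and Winston (1982).

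If $\varphi$ is satisfiable, then $k$ random labels have no clash with probability at least $3^{-kL}$. The next lemma shows that, when $\varphi$ is far from satisfiable, even having few clashes is exponentially less likely than this.

**Lemma 3.** *For every $\eta\in(0,1)$ there are $\theta,\sigma\in(0,1)$ and $\gamma\in(0,1/100)$ with the following property. Suppose that $\alpha(\Gamma)\le(1-\eta)N$ and*
$$8L/\eta\le N\le\min\{\theta kL/6,\ L^2\}.\tag{1}$$
*Then $k$ independent random labels have at most $\gamma k^2$ clashing pairs with probability at most $3^{-(1+\sigma)kL}$.*

*Proof.* Define $\sigma$ by $3^{-\sigma}=1-\eta/2$, and let $\beta=(1-3\eta/4)/3$. Choose $\theta\le1/6$ so small that
$$2^{H(3\theta)}\beta^{1-3\theta}\le3^{-(1+\sigma)},$$
where $H$ is the binary entropy function. Put $\tau=\eta\theta/96$, $\gamma=\tau\theta$ and $h=\lfloor\theta kL/(6N)\rfloor$. By (1), we have $h\ge1$ and hence $h\ge\theta kL/(12N)$.

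Reveal the $kL$ entries one at a time, label by label. Just before an entry is revealed, define the following sets.

- $R$ consists of the entries already revealed in the current label.
- $B$ consists of the earlier labels that have an entry adjacent to an element of $R$.
- $U$ consists of the elements that occur in at least $h$ earlier labels outside $B$.
- $J$ consists of the elements of $U$ that have no neighbor in $U$.
- $D$ consists of the elements that occur in at least $h$ labels of $B$, provided that $|B|\le\tau k$. Otherwise $D$ is empty.

Labels are counted by index, even if two of them happen to be equal. Call the new entry a *hit* if it lies in $R\cup J\cup D$, and a *miss* otherwise. Since $J$ is independent,
$$|R\cup J\cup D|\le L+(1-\eta)N+\frac{\tau kL}{h}\le\frac{\eta N}8+(1-\eta)N+\frac{\eta N}8 .$$
So each entry is a hit with probability at most $\beta$, whatever has been revealed before.

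Suppose that there are at most $\gamma k^2$ clashing pairs. Every miss $a$ falls under one of three cases.

*Case 1: $|B|>\tau k$.* The current label clashes with more than $\tau k$ earlier labels. At most $\gamma k/\tau=\theta k$ labels do so. They contain at most $\theta kL$ entries.

*Case 2: $|B|\le\tau k$ and $a\notin U$.* Since $a\notin D$, the element $a$ occurs in at most $2h-2$ earlier labels. Since $a\notin R$, this is its first occurrence in the current label. Each element therefore causes fewer than $2h$ such misses. Their total is at most $6hN\le\theta kL$.

*Case 3: $a\in U\setminus J$.* The element $a$ has a neighbor in $U$. Revealing $a$ adds at least $h$ labels to $B$, and so creates at least $h$ new clashing pairs. The number of these misses is at most
$$\frac{\gamma k^2}{h}\le\frac{12\gamma kN}{\theta L}\le12\tau kL\le\theta kL,$$
where we used $N\le L^2$.

Thus there is a set of $\lfloor3\theta kL\rfloor$ positions outside which every entry is a hit. There are at most $2^{H(3\theta)kL}$ such sets. For each of them, this event has probability at most $\beta^{(1-3\theta)kL}$. The choice of $\theta$ completes the proof. $\square$

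Fix $\eta$, the constants of Lemma 3, and $p_0<1$. For $0<p\le p_0$, write $p=n^{-2/K}$. Then $K=O(\log n)$. Set
$$\xi=\gamma/2,\qquad\nu=\sigma\xi/8,\qquad L=\lfloor\xi\log_3n\rfloor,$$
$$k_1=\lfloor(1-\xi-\nu)K\rfloor,\qquad k=\lfloor(1-\xi-2\nu)K\rfloor .$$

**Lemma 4.** *With probability $1-o(1)$, the graph $G=G(n,p)$ satisfies (i) below. If $K\ge4/\nu$, then with probability $1-o(1)$ it also satisfies (ii) and (iii).*

*(i) $\omega\le K+2$.*

*(ii) $G$ has at most $n^{(\xi+4\nu)k}$ cliques of size $k$.*

*(iii) If each vertex is selected independently with probability $3^{-L}$, the selected vertices contain a $k_1$-clique with probability $1-o(1)$.*

*Proof.* The expected number of $j$-cliques is at most $n^{j(1-(j-1)/K)}$. For $j=\lceil K\rceil+2$ this is at most $1/n$, which gives (i). For $j=k$ it is at most $n^{(\xi+3\nu)k}$, because $(k-1)/K\ge1-\xi-2\nu-2/K$. Markov's inequality gives (ii).

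For (iii), first let both $G$ and the selection be random. With probability $1-o(1)$, the number $m$ of selected vertices is at least $n^{1-\xi}/2$. Fix such a selection, and let $Z$ count its $k_1$-cliques. Two uniform $k_1$-subsets share $j$ vertices with probability at most $(k_1^2/m)^j$. Also $p^{-(k_1-1)/2}\le n^{1-\xi-\nu}$. Therefore
$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le\sum_{j=2}^{k_1}\left(\frac{k_1^2}{m}\right)^jp^{-\binom j2}\le\sum_{j\ge2}\left(2k_1^2n^{-\nu}\right)^j=o(1).$$
By Chebyshev's inequality, the joint failure probability is some $f=o(1)$. By Markov's inequality, with probability at least $1-\sqrt f$ over $G$, the conditional failure probability is at most $\sqrt f$. $\square$

**Lemma 5.** *There are constants $c_1>0$ and $K_0\ge4/\nu$, depending only on $\eta$ and $p_0$, with the following property. Let $K\ge K_0$, let $G$ satisfy (i)–(iii), and let $\frac12c_1K\log n\le N\le c_1K\log n$. Put $W_0=(1-\xi-2\nu)^2K^2/2$. For each 3-CNF $\varphi$ with $N$ clauses, with probability $1-o(1)$ over the labels:*

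- *if $\varphi$ is satisfiable, some clique of $G$ has weight greater than $(1+\nu)W_0$;*
- *if $\alpha(\Gamma)\le(1-\eta)N$, every clique of $G$ has weight at most $W_0$.*

*Proof.* We have $L=\Theta(\log n)$, $k\ge K/2$ and $K=O(\log n)$. So the upper bound in (1) holds if $c_1$ is small enough. The lower bound in (1) then holds if $K_0$ is large enough.

Let $\varphi$ be satisfiable, and fix an independent set of $N$ elements. Each vertex has all its entries in this set with probability $3^{-L}$, independently of the other vertices. By (iii), with probability $1-o(1)$ such vertices contain a $k_1$-clique. This clique has no clash, so its weight is
$$\binom{k_1}2\ge\frac{(k_1-1)^2}2\ge\frac{(1-\xi-3\nu/2)^2K^2}{2}>(1+\nu)W_0 .$$

Now let $\alpha(\Gamma)\le(1-\eta)N$. Since $3^L\ge n^\xi/3$, we have $3^{-(1+\sigma)L}\le9n^{-\xi-8\nu}$. By (ii) and Lemma 3, the probability that some $k$-clique has at most $\gamma k^2$ clashes is at most $(9n^{-4\nu})^k=o(1)$.

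Suppose that this does not happen. In every $k$-clique, at least a $2\gamma$ fraction of the edges then have weight 0. Averaging over $k$-subsets shows that the same holds in every larger clique. By (i), such a clique has weight at most
$$(1-2\gamma)\frac{(K+2)^2}2\le(1-\gamma)^2(1+\nu/2)^2\frac{K^2}2\le W_0,$$
because $\gamma=2\xi$ and $\nu\le\xi/8$. A clique with fewer than $k$ vertices has weight at most $k^2/2\le W_0$. $\square$

**Theorem 3.** *Assume non-uniform Gap-ETH. There is $\varepsilon>0$, and for every $p_0<1$ there is $c>0$, such that the following holds for every $p=p(n)\in(0,p_0]$. With probability $1-o(1)$ over $G=G(n,p)$, every circuit that finds a $(1+\varepsilon)$-approximate solution of MEWCP for all 0/1 weightings of $G$ has size $\Omega^*(\mu(G)^c)$. For constant $p$, the minimum size is $n^{\Theta(\log n)}$.*

*Proof.* Take $s$ and $\eta$ from the hypothesis, and let $\varepsilon=\nu$. By Lemma 4 we may assume (i), so that $\mu\le(n+1)^{K+2}$. If $K<K_0$, then $\mu$ is bounded by a polynomial depending only on $\eta$ and $p_0$, and there is nothing to prove.

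Otherwise assume (ii) and (iii) as well, and let $N=\lfloor c_1K\log n\rfloor$. Suppose that an approximating circuit has size $T$. Given $\varphi$, draw the labels, compute the weights, and run the circuit. Accept if the returned clique has weight greater than $W_0$. By Lemma 5, this solves the gap problem with error $o(1)$ on each formula.

There are $2^{O(N\log N)}$ formulas with $N$ clauses. We may therefore take the majority of $O(N\log N)$ repetitions and fix the random choices so that it is correct on all of them (Adleman 1978). The resulting circuit has size $O^*(T)$. Hence $T=\Omega^*(2^{sN})$, while $\log\mu=O(K\log n)=O(N)$.

For constant $p$ we have $N=\Theta(\log^2n)$. The matching upper bound follows from (i) by enumeration. $\square$

Lemma 5 needs no preprocessing of $G$, so it also gives results under the usual uniform hypotheses. Say that a randomized algorithm *handles* $G$ if, for each 0/1 weighting of $G$, it returns a $(1+\varepsilon)$-approximate clique with probability at least $2/3$.

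**Corollary 2.** *Under randomized Gap-ETH there is $\varepsilon>0$ such that no algorithm with running time $n^{o(\log n)}$ handles 1% of the labeled $n$-vertex graphs for all large $n$. Under randomized ETH, the same holds for running time $n^{\log n/(\log\log n)^a}$, for some constant $a$.*

*Proof.* Given a gap formula with $N$ clauses, choose $n=2^{\Theta(\sqrt N)}$ as in Lemma 5 with $p=1/2$. Sample $G$ and the labels. Accept if the algorithm returns a clique of weight greater than $W_0$. Satisfiable formulas are accepted with probability at least $1/150-o(1)$, and the other gap formulas with probability $o(1)$. Constantly many repetitions decide the gap problem in time $2^{o(N)}$.

For the second statement, first apply the PCP theorem of Dinur (2007). It maps a 3-CNF with $m$ clauses to a gap formula with constant $\eta$ and $N=m(\log m)^{O(1)}$ clauses. If $a$ is large, the total time is $2^{o(m)}$. By sparsification, this contradicts randomized ETH. $\square$

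## A Branching Algorithm That Beats Enumeration

Theorems 2(b) and 3 might suggest that $T_+(G)=\Omega^*(\mu^c)$ for all graphs. We now show that this is false.

For $t\ge2$, let $r=t2^t$. The graph $G_t$ has $t$ *blocks* $X_i\cup Y_i$. The set $Y_i$ has $r$ vertices, and $X_i$ has one vertex $x$ for each $t$-subset $A(x)$ of $Y_i$. Both $X=\bigcup_iX_i$ and $Y=\bigcup_iY_i$ are cliques. Vertices in different blocks are always adjacent. The neighbors of $x\in X_i$ in $Y_i$ are exactly the members of $A(x)$.

Since $2^{t^2}\le\binom rt\le(e2^t)^t$, we have $n=2^{\Theta(t^2)}$. Choosing one vertex $x$ in every $X_i$, together with the sets $A(x)$, gives a maximal clique. Hence
$$\mu(G_t)\ge2^{t^3}=n^{\Omega(\sqrt{\log n})}.$$

For $A\subseteq Y_i$ with $|A|\le t$, define the clique
$$C_i(A)=A\cup\{x\in X_i:A\subseteq A(x)\}.$$
A maximal clique $C$ that meets $X_i$ intersects block $i$ in exactly $C_i(C\cap Y_i)$.

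The algorithm fixes one block at a time. A subproblem consists of the remaining blocks, with nonnegative weights on both vertices and edges. The symbols $X$ and $Y$ now refer to these blocks. An *item* is a vertex or an edge. It is a *$Y$-item* if it lies inside $Y$, and an *$X$-item* otherwise. Let $w(C)$ be the total weight of the items in $C$, and put $R=tr$.

```
Algorithm 1: Solve(remaining blocks, w)
 1: if no block remains then return the empty clique
 2: Branches <- empty set
 3: sort the Y-items by nonincreasing weight
 4: for each prefix of this order, including the empty one, do
 5:     F <- the vertices that occur in the prefix
 6:     X_F <- the vertices of X adjacent to all of F
 7:     for x in X_F: d(x) <- total weight of the items that
            contain x in the subgraph induced by X_F ∪ Y
 8:     D <- the sum of d(x) over X_F
 9:     if D > 0 then add to Branches every pair (i, A) for which
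            the sum of d(x) over X_F ∩ C_i(A) is at least D/(8tR^3)
10: for each (i, A) in Branches do
11:     form a subproblem: delete block i, and add to each remaining
            vertex the weight of its edges to C_i(A)
12:     solve it, and record its solution together with C_i(A)
13: return the heaviest of Y and the recorded cliques
```

## Running-Time Analysis

**Lemma 6.** *Algorithm 1 creates $2^{O(t)}$ branches in each call. Unless $Y$ is optimal, there are a branch $(i,A)$ and an optimal clique that intersects block $i$ in $C_i(A)$.*

*Proof.* There are at most $R^2$ $Y$-items, and so at most $R^2+1$ prefixes. Each $x\in X$ belongs to exactly $2^t$ of the cliques $C_i(A)$. A prefix therefore contributes at most $8tR^32^t$ branches. Since $R=t^22^t$, the first claim follows.

Let $C$ be an optimal clique that is also maximal, and suppose that $w(C)>w(Y)$. Let $\lambda$ be the total weight of the $X$-items in $C$. From $w(Y)<w(C\cap Y)+\lambda$ we see that $\lambda>0$ and that every $Y$-item of weight at least $\lambda$ lies in $C$. Consider the prefix formed by these items. For this prefix, $F\subseteq C$ and $C\cap X\subseteq X_F$. Every other $Y$-item has weight less than $\lambda$, so
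$$w(C)\le w(F)+(R^2+1)\lambda\le w(F)+2R^2\lambda .$$

Now consider the clique $F\cup X_F$ and the cliques $F\cup\{y\}\cup(X_F\cap N(y))$ for $y\in Y$, where $N(y)$ is the neighborhood of $y$. There are at most $2R$ of them. Together they contain every $X$-item of the subgraph induced by $X_F\cup Y$, and these items have total weight at least $D/2$. One of the cliques thus has weight at least $w(F)+D/(4R)$. The optimality of $C$ gives $D\le8R^3\lambda$.

Finally, $\sum_{x\in C\cap X}d(x)\ge\lambda$. In particular $D>0$, and some block $i$ satisfies
$$\sum_{x\in C\cap X_i}d(x)\ge\frac\lambda t\ge\frac D{8tR^3}>0 .$$
So $C$ meets $X_i$, and it intersects block $i$ in $C_i(C\cap Y_i)$. Step 9 adds the pair $(i,C\cap Y_i)$. $\square$

**Theorem 4.** *The co-bipartite graphs $G_t$ have $n^{\Omega(\sqrt{\log n})}$ maximal cliques, and MEWCP with nonnegative weights is solvable on them in deterministic polynomial time.*

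*Proof.* Start Algorithm 1 with zero vertex weights. Different blocks are completely joined, so Step 11 preserves the weight of every extension of $C_i(A)$, up to the additive constant $w(C_i(A))$. Correctness follows from Lemma 6 by induction on the number of blocks.

There are at most $2^t|X|\le n^2$ pairs $(i,A)$, so each call takes polynomial time apart from its recursive calls. The search tree has depth at most $t$ and $2^{O(t)}$ children per node. Its size is $2^{O(t^2)}=n^{O(1)}$. $\square$

## Conclusions

Under non-uniform ETH, the number of cliques determines the complexity of signed MEWCP on every graph, up to a polynomial. It does the same for MCP, MVWCP and MEWCP on every class closed under edge deletion. For nonnegative weights, the number of maximal cliques plays this role on graphs of small chromatic number. Under non-uniform Gap-ETH, it also does so on almost all graphs of each density bounded away from 1.

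Our random-graph bounds use worst-case edge weights, and they make no claim about unweighted cliques in random graphs. Theorem 4 shows that a classification of all graphs under nonnegative weights needs a parameter other than the number of maximal cliques. Finding that parameter remains open.
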